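# What Does Pruning during Training Buy? Exact Limits for Wide Sparse ReLU Networks on Randomly Embedded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that pruning helps often place the signal on a few input coordinates. We study the opposite case: a $p$-dimensional task is embedded in $\mathbb R^d$ by a Gaussian matrix, so that no coordinate is special. We work in the regime $K\to\infty$, $d/K\to\infty$, $K\log(d/K)\asymp p$, with at most $K(d/K)^{o(1)}$ filters. We show that a blockwise form of magnitude pruning during training, using $(1+o(1))K$ weights per filter on average, can reproduce a sample from any law over dense layers whose relative entropy from Gaussian initialization is at most $K\log(d/K)$ per filter. The average relative error per filter vanishes.

For wide two-layer ReLU CNNs with unit-norm $K$-sparse filters, and latent patch second moments of order at most $I/p$, we determine the optimal loss. It equals that of a dense mean-field network whose neuron laws have density at most $(d/K)^K$ relative to initialization, and pruning during training attains it. Pruning each filter once after rotation-equivariant training attains exactly the optimum over mixtures of shifted Gaussians, which can be strictly worse. Data-independent masks do no better than chance. Our procedure has polynomial overhead over the dense dynamics it follows, but the optimal dynamics need not be efficiently computable.

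## 1. Introduction

Pruning methods are commonly grouped by whether the mask is chosen before, during or after training. Ren et al. (2026) asked why the second kind works. They studied per-filter TopK pruning in the two-layer ReLU CNN of Kou et al. (2023), and their explanation is denoising. Each class signal occupies one input coordinate, and pruning keeps that coordinate while discarding most of the noise.

This leaves two things unexplained. First, the mechanism depends on the coordinate system: after a random rotation, no coordinate carries the signal. Second, timing plays no part in it, since the argument reads the mask off the first iterate and then argues that it persists. Kumar et al. (2024) suggest a mechanism that needs no sparse signal, namely that the mask itself stores information. They bound that information and leave optimal pruning algorithms open. We therefore ask:

*When no input coordinate is special, what can a pruned network compute, and how does the answer depend on when it is pruned?*

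We answer this for data embedded by a Gaussian matrix, in the low-density regime of Condition 4.1. Our contributions are as follows.

- **Pruned training can follow dense training.** A noisy dense training process can be tracked by a sparse layer at a price of one weight per $\log(d/K)$ units of drift energy. In particular, pruning during training can approximately sample any dense posterior, at one weight per $\log(d/K)$ nats of relative entropy. The layer may be wide and its masks may overlap heavily (Theorems 4.2 and 4.3).
- **The exact optimum for wide sparse CNNs.** For unit-norm filters and any task satisfying a second-moment bound, we identify the smallest loss over all $K$-sparse networks. Pruning during training attains it (Theorem 4.4).
- **The exact price of other timings.** In the same setting, we identify the optimum for masks chosen before training, and for masks chosen once, filter by filter, after equivariant training. The ratio between the numbers of weights needed by one-shot pruning and by pruning during training is unbounded (Theorem 4.5 and Corollary 4.6).

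The last two results say that a wide sparse CNN has the same optimal loss as a dense one with the following neuron laws.

| Mask chosen | Available laws of a neuron |
|---|---|
| independently of the data | $\mathcal N(0,I)$ |
| once, after dense training | mixtures of $\mathcal N(h,I)$ with $\lVert h\rVert^2/2\le K\log(d/K)$ |
| during training, or by exhaustive search | all laws with density at most $(d/K)^K$ relative to $\mathcal N(0,I)$ |

Our procedure alternates training and magnitude pruning, but it is not the fixed-$K$ iteration of Ren et al. We make no optimality claim for that iteration.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|w\|_0$ for the number of nonzero entries. The standard Gaussian measure in any dimension is $\gamma$. The submatrix of $A$ with rows in $J$ is $A_J$. Constants $C$ may depend on the fixed quantities in our assumptions, and $o_P$ denotes convergence in probability.

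## 2. Related Work

**Theory of Pruning.** Yang et al. (2025) analyze random pruning at initialization in the signal-noise model of Cao et al. (2022). Vural & Erdogdu (2024) prove that pruning achieves optimal correlational-query sample complexity for certain index models with sparse directions. These works, like Ren et al. (2026), assume sparse structure in the task. Strong lottery ticket theorems (Malach et al., 2020) need no such structure, but they establish existence of a subnetwork and do not compare training schedules. Xu et al. (2025) compute the capacity of a sparse perceptron by the non-rigorous replica method. Growing connections by gradient magnitude is due to Evci et al. (2020), and Heddes et al. (2024) restrict this growth to random candidates.

**Coding and Stochastic Control.** The idea of steering one vector by choosing among Gaussian candidates comes from coding theory. Venkataramanan et al. (2014) reach the Gaussian rate-distortion function by greedy selection from successive blocks. Havasi et al. (2019) encode network weights at their relative entropy cost, and Theis et al. (2022) encode diffusion paths in this way. Ohayon et al. (2025) choose diffusion noise from a Gaussian codebook by its correlation with a guidance direction.

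The minimum-energy drift that we use is due to Föllmer (1985); see also Lehec (2013). Stochastic control also describes the algorithmically reachable dense projections of Gaussian data (Montanari & Zhou, 2024; Huang et al., 2026). Our additions are the joint simulation of a wide layer whose filters share one Gaussian matrix, and the matching limits for CNNs under each timing. We use the mean-field description of wide networks (Mei et al., 2018) and the rotation equivariance of gradient descent (Ng, 2004).

## 3. Problem Setup

**Definition 3.1.** A *task* is a distribution $\mathcal P$ of triples $(z_1,z_2,y)\in\mathbb R^p\times\mathbb R^p\times[\mathcal T]$, with $\mathcal T$ fixed. It is *regular* if $\mathbb E z_1z_1^\top$ and $\mathbb E z_2z_2^\top$ are both at most $(C_0/p)I$, for a fixed $C_0$. The network receives the patches $Az_1$ and $Az_2$. Here $A\in\mathbb R^{d\times p}$ has i.i.d. $\mathcal N(0,1)$ entries, is independent of the task, and is known to the learner.

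A task may be a population or the empirical distribution of a training set. For example, take the training set of Ren et al., with Gaussian signal vectors in place of coordinate vectors. This gives a task with $p=n+\mathcal T$, which is regular when $n\,\mathrm{SNR}^2=O(1)$.

**Network Architecture and Loss Function.** A layer $W\in\mathbb R^{d\times M}$ with filters $w_1,\dots,w_M$ acts on the data only through its *latent weights* $V=A^\top W$. If $w$ is a unit vector independent of $A$, then $A^\top w\sim\gamma$. So $\gamma$ is the law of a neuron at initialization. We measure errors by
$$\|V\|_{\rm av}=\frac1{M\sqrt p}\sum_{r=1}^M|v_r|\le\frac{|V|}{\sqrt{pM}}.$$

For the CNN we have $M=\mathcal Tm$, and the logits are
$$F_j=\frac1m\sum_{r=1}^m\varphi(v_{j,r}),\qquad \varphi(v)=\sigma(\langle v,z_1\rangle)+\sigma(\langle v,z_2\rangle),$$
where $\sigma$ is the ReLU. Let $L(W)$ be the expected cross-entropy under $\mathcal P$. Given laws $\nu=(\nu_1,\dots,\nu_{\mathcal T})$ on $\mathbb R^p$, let $L(\nu)$ be the same loss with logits $\int\varphi\,d\nu_j$. For a family $\mathcal F$ of laws, put
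$$L^*(\mathcal F)=\inf\{L(\nu):\nu_1,\dots,\nu_{\mathcal T}\in\mathcal F\}.$$

**Training Algorithm.** A *dense training process* is a process in $\mathbb R^{p\times M}$ of the form
$$Y_s=B_s+\int_0^su_{s'}\,ds',\qquad 0\le s\le1.$$
Here $B$ is a standard Brownian motion for some filtration, and $u$ is progressively measurable. The law of $(B,u)$ may depend on the task, but not on $A$. Noisy gradient descent from Gaussian initialization has this form after rescaling: take $u=0$ on an initial interval, and a multiple of the negative gradient afterwards. The *energy* of filter $r$ is
$$\mathcal E_r=\frac12\int_0^1|u_{s,r}|^2\,ds.$$

**Pruning Strategy.** Write
$$\Lambda=\log(d/K),\qquad \omega=\lfloor\min\{\Lambda,K^{1/5}\}\rfloor,\qquad M_0=\lfloor K/\omega^4\rfloor,\qquad N=\omega^3K.$$
Split the filters into $\Gamma=\lceil M/M_0\rceil$ groups of size at most $M_0$. Training has $\omega$ rounds. Each pair of a round and a group gets its own block of $b=\lfloor d/(\omega\Gamma)\rfloor$ input coordinates, and these blocks are disjoint. For a standard normal $g$, define $\tau$ and $\mu$ by
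$$\mathbb P(|g|\ge\tau)=N/b,\qquad \mu=\mathbb E\big[g^2\mid|g|\ge\tau\big].$$

A pruning step receives a requested update $X\in\mathbb R^{p\times M}$ and treats each filter $r$ as follows.

1. *Dense update.* Put $e_r=x_r/|x_r|$, or a fixed unit vector if $x_r=0$. For each coordinate $i$ in the current block of the filter's group, compute $\theta_{ir}=(Ae_r)_i$. By the chain rule, if $x_r$ is a gradient step in latent weights, then $Ax_r$ is the corresponding gradient step in $w_r$.
2. *Candidates.* Put $\kappa_r=\max\{|x_r|^2/\mu,\ K/\omega^2\}$ and $\pi_r=\kappa_r/N$. Draw independent $\xi_{ir}\sim\mathrm{Bernoulli}(\pi_r)$.
3. *Magnitude pruning.* Set
$$D_{ir}=\frac{\xi_{ir}\,\theta_{ir}\,\mathbb 1\{|\theta_{ir}|\ge\tau\}}{\sqrt{\kappa_r\mu}},$$
and set $D_{ir}=0$ outside the block.

Lemma 5.1 below extracts from this step an exactly Gaussian matrix $G$ that is close to the pruning error $A^\top D-X$.

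The full procedure starts from $W=0$ and $X_1=0$. Round $t=1,\dots,\omega$ does three things.

1. It prunes $X_t$, obtains $(D_t,G_t)$, and adds $D_t/\sqrt\omega$ to $W$.
2. It runs the dense process on $I_t=[(t-1)/\omega,t/\omega]$, conditionally on the Brownian increment over $I_t$ being $G_t/\sqrt\omega$.
3. It sets $x_{t+1,r}=\sqrt\omega\int_{I_t}u_{s,r}\,ds$. If the energy of filter $r$ up to time $t/\omega$ exceeds $\omega p$, it sets $x_{t+1,r}=0$ instead.

For noisy gradient descent, the conditioning amounts to drawing a Brownian bridge. Everything apart from the dense process is polynomial-time linear algebra.

**Definition 3.2.** A mask $J\subset[d]$ with $|J|=K$ is *one-shot* if it is a function of a pair $(\Theta,S)$ with the following property. The matrix $\Theta$ is $d\times q$ for a fixed $q$, the variable $S$ is arbitrary side information, and $(OA,O\Theta,S)$ has the same law as $(A,\Theta,S)$ for every orthogonal $O$.

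The columns of $\Theta$ may be a filter's initial weights, trained weights and gradient under GD or SGD from Gaussian initialization, with any loss, momentum or weight decay. So the definition covers per-filter magnitude pruning after such training. It also covers a TopK mask read off the first iterate. It does not cover coordinatewise optimizers such as Adam.

## 4. Main Results

All limits are taken along a sequence satisfying the following condition.

*Condition* 4.1.

1. $K\to\infty$ and $\Lambda=\log(d/K)\to\infty$.
2. The ratio $\rho=K\Lambda/p$ stays between two positive constants.
3. $M\le Ke^{o(\Lambda)}$.

Thus $K=o(p)$ and $p=o(d)$, so a filter has far fewer weights than the task has dimensions. The width may be of order $p$, and the total number of weights $MK$ may far exceed $d$.

We first show that the procedure follows any dense process. This result makes no assumption on the later layers or on the loss.

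**Theorem 4.2.** *Assume Condition 4.1, and consider a dense training process with $\frac1M\sum_r\mathbb E\mathcal E_r=O(p)$. The procedure of Section 3 produces a layer $W$, together with a copy of the process having exactly its original law, such that:*

1. *The sparse layer tracks the dense one: $\mathbb E\|A^\top W-Y_1\|_{\rm av}=O(\omega^{-1/2})\to0$.*
2. *Weights are spent in proportion to energy: $\mathbb E(\|w_r\|_0-2\mathcal E_r/\mu)_+=o(K)$ uniformly in $r$, where $\mu=(2+o(1))\Lambda$.*
3. *The filters have asymptotically unit norm: $\mathbb E(|w_r|^2-1)^2\to0$ uniformly in $r$.*

The least energy needed to reach a given law is its relative entropy. This gives our sampling theorem.

**Theorem 4.3.** *Assume Condition 4.1. Let $Q$ be any law on $\mathbb R^{p\times M}$ that does not depend on $A$ and satisfies*
$$\mathrm{KL}(Q\|\gamma)\le MK\log(d/K).$$
*For a suitable drift, the procedure produces $W$ and a sample $Y\sim Q$ such that:*

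1. *The expected number of nonzero weights is at most $(1+o(1))MK$.*
2. *$\mathbb E\|A^\top W-Y\|_{\rm av}\to0$.*
3. *For the CNN and any regular task, the losses of $W$ and of the dense network with latent weights $Y$ differ by $o(1)$ in $L^1$.*

The task in item 3 need not be the one used to define $Q$. If $Q$ is a Bayesian or Gibbs posterior built from training data, the pruned CNN therefore inherits its test loss on any regular population.

We next determine the best that any sparse CNN can do. Define
$$\mathcal F_{\rm dur}=\Big\{\nu:\ \frac{d\nu}{d\gamma}\le(d/K)^K\Big\},\qquad \mathcal F_{\rm aft}=\big\{\text{mixtures of }\mathcal N(h,I_p)\text{ over }|h|^2\le2K\Lambda\big\}.$$

**Theorem 4.4.** *Assume Condition 4.1, a regular task, and $m\to\infty$.*

1. *The minimum of $L(W)$ over all CNNs with unit-norm $K$-sparse filters is $L^*(\mathcal F_{\rm dur})+o_P(1)$.*
2. *Pruning during training attains this value. More precisely, for a suitable drift, the procedure outputs such a CNN with loss $L^*(\mathcal F_{\rm dur})+o_P(1)$, after normalizing the filters and resetting a vanishing fraction of them.*

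The lower bound covers every way of choosing masks and weights, including exhaustive search. So, as far as the optimal loss is concerned, a sparsity budget is the same as a cap on the density of the neuron law. The last theorem shows what is lost when the mask is chosen only once.

**Theorem 4.5.** *Assume Condition 4.1, a regular task, and $m\to\infty$. Give each filter a mask of size $K$, and minimize $L(W)$ over unit-norm filters supported on these masks.*

1. *If every mask is one-shot, with a common bound $q$, the minimum is at least $L^*(\mathcal F_{\rm aft})-o_P(1)$.*
2. *There are one-shot masks for which the minimum is $L^*(\mathcal F_{\rm aft})+o_P(1)$.*
3. *If the masks are independent of $A$, the minimum is at least $\log\mathcal T-o_P(1)$.*

The minimization allows arbitrary retraining after pruning, at unit norm. Even so, a one-shot mask can only move the mean of a neuron. The following task rewards changing its variance.

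**Corollary 4.6.** *Let $\mathcal T=2$, let $p$ be even, and let $P_1,P_2$ project onto the two halves of $\mathbb R^p$. Take $y$ uniform, $z_1\sim\mathcal N(0,\frac2pP_y)$ and $z_2=0$. Suppose that $\rho\to\rho_0\in(0,1/2)$. Then*
$$\limsup L^*(\mathcal F_{\rm dur})\le\log2-\sqrt{\frac{\rho_0}{2\pi}}+O(\rho_0),\qquad \liminf L^*(\mathcal F_{\rm aft})\ge\log2-\frac{\rho_0}{\sqrt{2\pi}}.$$

For small $\rho_0$, one-shot pruning therefore needs at least about $\rho_0^{-1/2}$ times as many weights to reach the same population loss.

## 5. Overview of Proof Technique

### 5.1. Key Technique 1: Signal and Noise in One Pruning Step

A row of $A$ that survives pruning has a component of size about $\sqrt{2\Lambda}$ along the requested direction. In all other directions it is an ordinary Gaussian vector. A unit-norm combination of $\kappa$ such rows is thus a signal of length about $\sqrt{2\kappa\Lambda}$ plus unit Gaussian noise.

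The difficulty is to make this hold jointly for a wide layer. Filters must share rows, and filters with similar gradients want the same rows. Random candidates resolve this. The conditional mean of $D$ given $A$ carries the signal but has small norm, while the remainder has nearly orthonormal columns.

**Lemma 5.1.** *Assume Condition 4.1, and let $X$ be deterministic with $|x_r|^2\le2\omega p$ for all $r$. From the current blocks of $A$ and independent randomness, one can construct a standard Gaussian matrix $G\in\mathbb R^{p\times M}$ with*
$$\mathbb E|A^\top D-X-G|^2\le CpM/\omega^2.$$
*Moreover, $\|D_r\|_0\sim\mathrm{Binomial}(b,\kappa_r/b)$ and $\mathbb E(|D_r|^2-1)^2\le2\omega^2/K$.*

### 5.2. Key Technique 2: Pruning Noise as Training Noise

A noisy training process has to inject Gaussian noise anyway. We let the pruning error supply that noise, and we apply the resulting drift one round later. The delay costs only the last drift increment, so the drift needs no regularity.

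This also explains the role of timing. One-shot pruning produces the same noise, but no later choice of mask can respond to it.

### 5.3. Key Technique 3: Reduction to One Filter

Cross-entropy is convex in the logits, and the logits are averages over filters. Linearizing at the mean-field optimum reduces each lower bound to one Lipschitz function of one filter. For arbitrary masks, we control this function by a union bound and Gaussian isoperimetry. For one-shot masks, we use equivariance to resample everything in $A$ outside the $q$ directions that the mask has seen.

## 6. Conclusion and Future Work

For randomly embedded data at low density, pruning during training turns each surviving weight into $\log(d/K)$ nats with which to reshape the law of the network. For wide unit-norm CNNs on regular tasks this is optimal, whereas one-shot pruning can spend the same budget only on mean shifts.

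Our results are asymptotic, and we report no experiments. The procedure keeps a dense latent state, so we claim no saving in training cost. We have not shown that the rate in Theorem 4.3 is necessary for each individual $Q$. It remains open whether the fixed-$K$ TopK iteration reaches the optimum, and what happens at constant density.

## A. Preliminary Lemmas

Condition 4.1 is in force throughout the appendices, and all statements are for large enough terms of the sequence.

**Lemma A.1** (Ledoux, 2001; Davidson & Szarek, 2001). *Let $\Phi$ be the standard normal distribution function.*

1. *If $f$ is $1$-Lipschitz, then each tail of $f-\int f\,d\gamma$ at level $t$ has $\gamma$-measure at most $e^{-t^2/2}$.*
2. *The $t$-neighborhood of a set $U$ has $\gamma$-measure at least $\Phi(\Phi^{-1}(\gamma(U))+t)$.*
3. *For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.*

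We have $\log\binom dK\le K(\Lambda+1)=O(p)$. So item 3 and a union bound show that
$$\Xi:=\max_{|J|=K}\|A_J\|/\sqrt p$$
has bounded second moment, and is at most a constant with probability tending to one.

**Lemma A.2** (Föllmer, 1985; Lehec, 2013, Theorem 2 and its proof). *Suppose that $Q=f\gamma$ has finite relative entropy. On some filtered probability space there are a Brownian motion $B$ and a progressively measurable drift $u$ such that $Y_1=B_1+\int_0^1u_s\,ds$ has law $Q$, and*
$$\frac12\mathbb E\int_0^1|u_s|^2ds=\mathrm{KL}(Q\|\gamma),\qquad \log f(Y_1)=\int_0^1\langle u_s,dB_s\rangle+\frac12\int_0^1|u_s|^2ds\quad\text{a.s.}$$

**Lemma A.3.** *For a regular task,*
$$\|\varphi(v)-\varphi(v')\|_{L^2(\mathcal P)}\le2\sqrt{C_0/p}\,|v-v'|.$$
*The loss is a convex, $\sqrt2$-Lipschitz function of the logits in $\mathcal H=L^2(\mathcal P;\mathbb R^{\mathcal T})$. Hence it is $C$-Lipschitz in the latent weights for the norm $\|\cdot\|_{\rm av}$.*

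*Proof of Lemma A.3.* The ReLU is $1$-Lipschitz, and each patch $z$ satisfies $\mathbb E\langle v-v',z\rangle^2\le C_0|v-v'|^2/p$. Cross-entropy is convex in the logits, with gradient norm at most $\sqrt2$. The last claim follows by averaging over filters. □

## B. One Pruning Step

*Proof of Lemma 5.1.* We first record the sizes of the parameters. Since $\omega\le\Lambda$, Condition 4.1 gives $\log(\omega\Gamma)=o(\Lambda)$. Hence $N/b=e^{-(1+o(1))\Lambda}$. Gaussian tail estimates then give
$$\mu=(2+o(1))\Lambda,\qquad \mathbb E\big[g^4\mid|g|\ge\tau\big]\le2\mu^2.$$
It follows that $K/\omega^2\le\kappa_r\le C\omega K$ and $\pi_r\le C/\omega^2<1$. We also have $K\ge\omega^5$ and $K\mu\asymp p$.

Different groups use disjoint blocks and independent randomness. So it suffices to treat one group, with $n_0\le M_0$ filters. Below, $A$ denotes its $b\times p$ block, with rows $a_i$.

**Step 1: moments.** The rows of $D$ are i.i.d., and
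$$\mathbb P(D_{ir}\ne0)=\frac{\kappa_r}b,\qquad \mathbb ED_{ir}^2=\frac1b,\qquad \mathbb ED_{ir}^4\le\frac2{b\kappa_r}.\tag{1}$$
This proves the last two claims of the lemma.

**Step 2: the signal.** Let $\Pi$ project onto the span of the group's directions $e_r$, which has dimension at most $M_0$. Then
$$\mathbb E\,\Pi A^\top D_r=b\,\mathbb E[\theta_{ir}D_{ir}]\,e_r=\sqrt{\kappa_r\mu}\,e_r.$$
This differs from $x_r$ by at most $\sqrt{K\mu}/\omega$.

The component of $\Pi a_i$ orthogonal to $e_r$ is independent of $D_{ir}$. Hence the total variance of $\Pi A^\top D_r$ is at most
$$b\,\mathbb E\big[|\Pi a_i|^2D_{ir}^2\big]\le M_0+b\,\mathbb E[\theta_{ir}^2D_{ir}^2]\le M_0+2\mu.$$
Therefore
$$\mathbb E|\Pi A^\top D-X|^2\le Cpn_0/\omega^2.\tag{2}$$

**Step 3: near-orthogonality.** Put $\bar D=\mathbb E[D\mid A]$ and $\tilde D=D-\bar D$. Direct computation gives $\mathbb E|\bar D_r|^2=\pi_r$ and $\mathbb E|\tilde D_r|^2=1-\pi_r$.

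Given $A$, the entries of $\tilde D$ are independent and centered. So for $r\ne r'$, Cauchy–Schwarz and (1) give
$$\mathbb E\langle\tilde D_r,\tilde D_{r'}\rangle^2\le b\,\mathbb E[D_{ir}^2D_{ir'}^2]\le2\omega^2/K.$$
On the diagonal,
$$\mathbb E(|\tilde D_r|^2-1)^2\le\pi_r^2+16b\,\mathbb ED_{ir}^4\le\pi_r^2+32\omega^2/K.$$
Since $M_0\le K/\omega^4$, summing over all entries yields $\mathbb E|\tilde D^\top\tilde D-I|^2\le Cn_0/\omega^2$.

Let $\hat D$ be a polar factor of $\tilde D$, with orthonormal columns. Each singular value $s$ of $\tilde D$ satisfies $(s-1)^2\le(s^2-1)^2$, so $|\tilde D-\hat D|\le|\tilde D^\top\tilde D-I|$. Adding the contribution of $\bar D$ gives
$$\mathbb E|D-\hat D|^2\le Cn_0/\omega^2.\tag{3}$$

**Step 4: the noise.** Both $D$ and $\hat D$ are functions of $A\Pi$ and the variables $\xi_{ir}$. They are therefore independent of $A(I-\Pi)$. With an independent standard Gaussian matrix $G'$, set
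$$G=(I-\Pi)A^\top\hat D+\Pi G'.$$
Because $\hat D$ has orthonormal columns, $G$ is exactly standard Gaussian. Finally,
$$A^\top D-X-G=(\Pi A^\top D-X)+(I-\Pi)A^\top(D-\hat D)-\Pi G'.$$
The first term is bounded by (2). The second has mean square at most $p\,\mathbb E|D-\hat D|^2$, which is bounded by (3). The third has mean square at most $M_0n_0\le Cpn_0/\omega^2$. Summing over groups completes the proof. □

## C. Following Dense Training

*Proof of Theorem 4.2.* By Cauchy–Schwarz,
$$|x_{t+1,r}|^2\le\int_{I_t}|u_{s,r}|^2\,ds.$$
The stopping rule therefore ensures that
$$\sum_t|x_{t,r}|^2\le2\min\{\mathcal E_r,\omega p\}.\tag{4}$$
The blocks of round $t$ are independent of everything constructed earlier. So Lemma 5.1 applies conditionally on the past, and $G_t$ is standard Gaussian given the past.

**The dense process has the right law.** In the original process, the Brownian increment over $I_t$ is also Gaussian with covariance $I/\omega$, and independent of the past. In round $t$ we draw the paths of $B$, $Y$ and the running energies on $I_t$ from their regular conditional law, given their earlier values and this increment. Induction on $t$ shows that the simulated process has the original law.

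**Item 1.** Put $O_t=A^\top D_t-X_t-G_t$. Then
$$A^\top W=B_1+\frac1{\sqrt\omega}\sum_{t=1}^\omega X_t+\frac1{\sqrt\omega}\sum_{t=1}^\omega O_t.$$
By Lemma 5.1 and Cauchy–Schwarz, the last term has mean square at most $CpM/\omega$.

The middle term is the drift that has been applied. If $\mathcal E_r\le\omega p$, it omits only the integral of $u_{s,r}$ over $I_\omega$, whose norm is at most $\sqrt{2\mathcal E_r/\omega}$. Otherwise, the omitted part has norm at most $\sqrt{2\mathcal E_r}\le\sqrt2\,\mathcal E_r/\sqrt{\omega p}$. Averaging over $r$ and using $\frac1M\sum_r\mathbb E\mathcal E_r=O(p)$ proves item 1.

**Item 2.** By (4),
$$\sum_t\kappa_{t,r}\le\frac K\omega+\frac{2\min\{\mathcal E_r,\omega p\}}\mu\le C\omega K.$$
The differences $\|D_{t,r}\|_0-\kappa_{t,r}$ are martingale differences, with conditional variances at most $\kappa_{t,r}$. Hence
$$\mathbb E(\|w_r\|_0-2\mathcal E_r/\mu)_+\le K/\omega+C\sqrt{\omega K}=o(K).$$

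**Item 3.** The blocks are disjoint, so $|w_r|^2=\omega^{-1}\sum_t|D_{t,r}|^2$. Lemma 5.1 and convexity give $\mathbb E(|w_r|^2-1)^2\le2\omega^2/K\to0$. □

*Proof of Theorem 4.3.* Take the drift of Lemma A.2. Then
$$\sum_r\mathbb E\mathcal E_r=\mathrm{KL}(Q\|\gamma)\le MK\Lambda=O(pM).$$
Theorem 4.2 gives items 1 and 2, and Lemma A.3 gives item 3. □

## D. Lower Bounds for One Filter

In this appendix, $\psi:\mathbb R^p\to\mathbb R$ is deterministic and $p^{-1/2}$-Lipschitz, and $g\sim\gamma$ in $\mathbb R^p$. Recall that $(d/K)^K=e^{\rho p}$.

**Lemma D.1.** *We have*
$$\min_{|w|=1,\ \|w\|_0\le K}\psi(A^\top w)\ \ge\ \inf_{\nu\in\mathcal F_{\rm dur}}\int\psi\,d\nu-o_P(1).$$

*Proof of Lemma D.1.* Fix $\eta\in(0,1)$, and define $\rho'$ by $\sqrt{2\rho'}=\sqrt{2\rho}+\eta/2$. Choose $t$ such that
$$\gamma(\psi<t)\le e^{-\rho'p}\le\gamma(\psi\le t).$$

We have $\Phi^{-1}(e^{-\rho'p})=-(\sqrt{2\rho'}+o(1))\sqrt p$. Applying isoperimetry with radius $\eta\sqrt p$ gives $\gamma(\psi\le t+\eta)\ge e^{-\rho p}$. So $\gamma$ conditioned on $\{\psi\le t+\eta\}$ belongs to $\mathcal F_{\rm dur}$, and the infimum in the lemma is at most $t+\eta$.

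Now take an $\eta$-net of the unit sphere on each support of size $K$. The union of these nets has at most $\binom dK(3/\eta)^K=e^{(\rho+o(1))p}$ points, and $A^\top w\sim\gamma$ at each of them. With probability tending to one, $\psi(A^\top w)\ge t$ at every net point. On this event, $\psi(A^\top w)\ge t-\eta\Xi$ for every unit $K$-sparse $w$. Let $\eta\to0$. □

**Lemma D.2.** *If $J$ is a one-shot mask, then*
$$\mathbb E\Big(\inf_{|h|^2\le2K\Lambda}\mathbb E\psi(h+g)-\min_{|w|=1,\ \operatorname{supp}w\subset J}\psi(A^\top w)\Big)_+\to0.$$
*If $J$ is independent of $A$, the same holds with $\mathbb E\psi(g)$ in place of the infimum. The convergence is uniform over such masks, for fixed $q$.*

*Proof of Lemma D.2.* The random variable in the statement is at most $1+\Xi$, so convergence in probability suffices. Uniformity follows because the sequence of masks is arbitrary.

**Step 1: the directions seen by the mask.** Apply Gram–Schmidt to the columns of $\Theta$, followed by $q$ independent Gaussian vectors. Discard dependent vectors and keep the first $q$ outputs. This gives an orthonormal frame $E\in\mathbb R^{d\times q}$ whose span contains the columns of $\Theta$. The law of $(A,\Theta,E,S)$ is invariant under simultaneous rotation of its first three entries. In particular, $E$ is a uniform frame.

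Represent $E$ as $H(H^\top H)^{-1/2}$, with $H$ a standard Gaussian $d\times q$ matrix. By concentration and a union bound, with probability at least $1-e^{-K}$,
$$\max_{|J'|=K}|H_{J'}|\le\sqrt{Kq}+\sqrt{2K(\Lambda+2)}.$$
Also $H^\top H/d\to I$ in probability, and $\|A\|=(1+o_P(1))\sqrt d$. Define the linear map $h(w)=A^\top EE^\top w$. Uniformly over unit vectors $w$ supported on $J$, we obtain
$$|E^\top w|\le(1+o_P(1))\sqrt{2K\Lambda/d}=o_P(1),\qquad |h(w)|\le(1+o_P(1))\sqrt{2K\Lambda}.\tag{5}$$

**Step 2: resampling the rest.** Put $P=I-EE^\top$ and $\Sigma=A^\top PA$. By invariance, we may multiply $A$ by a Haar rotation that fixes the columns of $E$, without changing the law of $(A,\Theta,E,S)$.

The polar decomposition writes $PA$ as an orthonormal $p$-frame in the range of $P$, times $\Sigma^{1/2}$. The rotation makes this frame uniform. We may therefore replace $A$ by
$$A'=EE^\top A+PZ(Z^\top PZ)^{-1/2}\Sigma^{1/2},$$
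where $Z\in\mathbb R^{d\times p}$ is standard Gaussian and independent of $(A,\Theta,E,S)$. The pair $(A',J)$ has the same law as $(A,J)$. With $T=(\Sigma/d)^{1/2}$,
$$A'^\top w=h(w)+T\,(Z^\top PZ/d)^{-1/2}\big(Z^\top w-Z^\top EE^\top w\big).$$

**Step 3: simplifying.** Since $p=o(d)$, Lemma A.1 gives
$$\|(Z^\top PZ/d)^{-1/2}-I\|=o_P(1),\qquad \|Z_J\|+\|Z^\top E\|=O_P(\sqrt p).$$

The matrix $\Sigma$ is positive semidefinite, and is obtained from $A^\top A$ by subtracting a positive semidefinite matrix of rank at most $q$. By interlacing, with probability tending to one,
$$T=I+\Delta_1+\Delta_2,\qquad \|\Delta_1\|=o(1),\quad \operatorname{rank}\Delta_2\le q,\quad \|\Delta_2\|\le1.$$
The pair $(\Delta_2,J)$ is independent of $Z$. So $\|\Delta_2Z_J^\top\|$ is at most the norm of a $q\times K$ standard Gaussian matrix, which is $O_P(\sqrt K)=o_P(\sqrt p)$. Together with (5), this gives
$$\sup_w\big|A'^\top w-h(w)-Z^\top w\big|=o_P(\sqrt p),\tag{6}$$
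where the supremum is over unit vectors supported on $J$.

**Step 4: concentration.** Condition on everything except $Z$, and fix $\eta\in(0,1)$. For each fixed unit $w$ we have $Z^\top w\sim\gamma$. Hence
$$\psi(h(w)+Z^\top w)\ge\mathbb E_g\psi(h(w)+g)-\eta$$
with probability at least $1-e^{-\eta^2p/2}$.

An $\eta$-net of the unit sphere on $J$ has at most $(3/\eta)^K=e^{o(p)}$ points, so the inequality holds on the whole net with probability tending to one. By (5) and the bound on $\|Z_J\|$, it extends to the sphere with an additional error $O_P(\eta)$.

By (5), moving $h(w)$ into the ball of radius $\sqrt{2K\Lambda}$ changes the right side by $o_P(1)$. Combine this with (6), and let $\eta\to0$.

If $J$ is independent of $A$, apply Step 4 directly with $Z=A$ and $h=0$. □

## E. The Optimal Loss of Wide Sparse CNNs

### E.1. Lower Bounds

**Lemma E.1.** *Let $\mathcal F$ be $\mathcal F_{\rm dur}$, $\mathcal F_{\rm aft}$ or $\{\gamma\}$. For a regular task, there are deterministic $Cp^{-1/2}$-Lipschitz functions $\psi_1,\dots,\psi_{\mathcal T}$ such that every $W$ satisfies*
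$$L(W)\ge L^*(\mathcal F)+\sum_{j=1}^{\mathcal T}\frac1m\sum_{r=1}^m\Big(\psi_j(A^\top w_{j,r})-\inf_{\nu\in\mathcal F}\int\psi_j\,d\nu\Big).$$

*Proof of Lemma E.1.* Let $\mathcal C\subset\mathcal H$ be the closure of the set of logit vectors $(\int\varphi\,d\nu_j)_j$ with all $\nu_j\in\mathcal F$. This set is closed, bounded and convex. By Lemma A.3, the loss attains its minimum $L^*(\mathcal F)$ on $\mathcal C$, at some $f^*$.

The optimality condition provides a subgradient $\zeta$ at $f^*$, with $\|\zeta\|_{\mathcal H}\le\sqrt2$, such that $\langle\zeta,f^*\rangle=\inf_{f\in\mathcal C}\langle\zeta,f\rangle$. Put $\psi_j(v)=\langle\zeta_j,\varphi(v)\rangle_{L^2(\mathcal P)}$, which is $Cp^{-1/2}$-Lipschitz by Lemma A.3. Then
$$\langle\zeta,f^*\rangle=\sum_j\inf_{\nu\in\mathcal F}\int\psi_j\,d\nu.$$
The claim is the subgradient inequality at $f^*$, evaluated at the logits of $W$. □

*Proof of the lower bounds in Theorems 4.4 and 4.5.* For Theorem 4.4, take $\mathcal F=\mathcal F_{\rm dur}$ and apply Lemma D.1 to each of the $\mathcal T$ functions $\psi_j$.

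For item 1 of Theorem 4.5, take $\mathcal F=\mathcal F_{\rm aft}$. Here
$$\inf_{\nu\in\mathcal F}\int\psi_j\,d\nu=\inf_{|h|^2\le2K\Lambda}\mathbb E\psi_j(h+g).$$
Apply Lemma D.2 to each filter, average the expectations, and use Markov's inequality.

For item 3, argue in the same way with $\mathcal F=\{\gamma\}$. All logits then coincide, so $L^*(\{\gamma\})=\log\mathcal T$. □

### E.2. Upper Bounds

*Proof of the upper bound in Theorem 4.4.* Fix $\eta\in(0,1/2)$. Choose $\nu_j\in\mathcal F_{\rm dur}$ with $L(\nu)\le L^*(\mathcal F_{\rm dur})+\eta$. For each filter of class $j$, take an independent copy of the process of Lemma A.2 for $\nu_j$. Let $Y$ be the matrix of their endpoints. Below, $r$ ranges over all $M$ filters.

The density bound gives
$$\mathbb E\mathcal E_r\le K\Lambda,\qquad \mathcal E_r\le K\Lambda-\int_0^1\langle u_{s,r},dB_{s,r}\rangle.$$
The stochastic integral has second moment $2\mathbb E\mathcal E_r=O(p)$. So $\mathcal E_r\le(1+o_P(1))K\Lambda$, uniformly in $r$. We also have $\mathbb E|Y_r|^2\le2p+4\mathbb E\mathcal E_r=O(p)$.

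Apply Theorem 4.2 with the same Brownian motion and the drift $(1-\eta)u$. This multiplies each energy by $(1-\eta)^2$, and moves the endpoint $Y_r$ by at most $\eta\sqrt{2\mathcal E_r}$. Consequently
$$\mathbb E\|A^\top W-Y\|_{\rm av}\le C\eta+o(1).$$
Moreover, uniformly in $r$, the event
$$\|w_r\|_0\le K\quad\text{and}\quad\big||w_r|-1\big|\le\eta$$
has probability $1-o(1)$.

Normalize $w_r$ when this event holds. Otherwise, reset it to the first coordinate vector. Call the result $W'$. On the event, the error of filter $r$ is at most $2|A^\top w_r-Y_r|+2\eta|Y_r|$. Off the event, it is at most $|a_1|+|Y_r|$, whose expected contribution is $o(\sqrt p)$ by Cauchy–Schwarz. Hence
$$\mathbb E\|A^\top W'-Y\|_{\rm av}\le C\eta+o(1).\tag{7}$$

The columns of $Y$ are independent, and those of class $j$ have law $\nu_j$. By Lemma A.3,
$$\mathbb E\Big\|\frac1m\sum_{r=1}^m\varphi(Y_{j,r})-\int\varphi\,d\nu_j\Big\|_{L^2(\mathcal P)}^2\le\frac Cm.$$
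Combining this with (7) and Lemma A.3 gives $\mathbb E|L(W')-L(\nu)|\le C\eta+o(1)$. Letting $\eta\to0$ slowly proves both items of the theorem, in view of the lower bound. □

*Proof of item 2 of Theorem 4.5.* Choose $\nu_j\in\mathcal F_{\rm aft}$ within $\eta$ of the infimum. For each filter, independently draw a shift $h_r$ from the mixing law of its class. Perform a single pruning step with $x_r=(1-\eta)h_r$, and put $W=D$.

Let $G$ be given by Lemma 5.1, applied conditionally on the shifts. The vectors $Y_r=h_r+G_r$ are independent and have the required laws, and
$$\mathbb E\|A^\top W-Y\|_{\rm av}\le C\eta+o(1).$$
Also $\kappa_r\le((1-\eta)^2+o(1))K$. So each filter is $K$-sparse and has norm within $\eta$ of one, with probability $1-o(1)$. Normalize, reset and conclude exactly as in the preceding proof.

Each resulting support is a function of $\Theta=Ae_r$ and of the side information $S=(h_r,(\xi_{ir})_i)$. Padded to size $K$, it is therefore a one-shot mask. □

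### E.3. The Separation

*Proof of Corollary 4.6.* The task is regular, since $\mathbb Ez_1z_1^\top=I/p$. For the margin $x=F_y-F_{3-y}$, the loss satisfies
$$\log2-\frac x2\le\log(1+e^{-x})\le\log2-\frac x2+\frac{x^2}8.$$

**After training.** We have
$$\mathbb E[\varphi(v)\mid y=j]=\frac{\sqrt{2/p}\,|P_jv|}{\sqrt{2\pi}}.$$
Let $v=h+g$ with $|h|^2\le2\rho p$. Cauchy–Schwarz gives $\sqrt{2/p}\,\mathbb E|P_jv|\le\sqrt{1+4\rho}\le1+2\rho$. Convexity and the symmetry of $g$ give
$$\sqrt{2/p}\,\mathbb E|P_{3-j}v|\ge\sqrt{2/p}\,\mathbb E|P_{3-j}g|=1-o(1).$$
So for all $\nu_1,\nu_2\in\mathcal F_{\rm aft}$, the expected margin is at most $2\rho/\sqrt{2\pi}+o(1)$. This proves the second bound.

**During training.** Put $s=\sqrt{\rho_0}\,(1-\rho_0)$, and consider
$$\nu_j=\mathcal N\big(0,\ (1+s)^2P_j+(1-s)^2P_{3-j}\big).$$
By the law of large numbers, under $\nu_j$,
$$\frac1p\log\frac{d\nu_j}{d\gamma}\ \longrightarrow\ \frac{s^2-\log(1-s^2)}2\le s^2+\frac{s^4}2<\rho_0.$$
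Conditioning $\nu_j$ on an event of probability $1-o(1)$ therefore gives a member of $\mathcal F_{\rm dur}$. By Cauchy–Schwarz and Lemma A.3, this conditioning changes the loss by $o(1)$.

Under $(\nu_1,\nu_2)$, the margin is exactly $2s|z_1|/\sqrt{2\pi}$, and $|z_1|\to1$ in $L^2$. The loss is thus at most
$$\log2-\frac s{\sqrt{2\pi}}+O(s^2)+o(1),$$
which proves the first bound. □
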